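# Approximating the renting period in single-machine scheduling with an external resource

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some jobs on a single machine need an external resource, which is rented for one uninterrupted period. Briskorn, Davari and Matuschke showed that minimizing this period under a budget on the scheduling cost is NP-hard, and solvable in pseudo-polynomial time, for four classical cost functions. We ask how well the period can be approximated when the budget must be met exactly. For total completion time and maximum lateness we give fully polynomial approximation schemes. For the number of tardy jobs, no polynomial algorithm achieves ratio $2^{n^c}$ on $n$ jobs, for any constant $c$, unless P = NP. Our main result concerns total weighted completion time: a $(1+\varepsilon)$-approximation can be computed in time $(N/\varepsilon)^{O(\log^2(1/\varepsilon))}$, where $N$ is the input length. It rests on an exact quasi-polynomial algorithm that chooses, under a knapsack constraint with unary capacity, a subsequence of plane vectors maximizing signed area plus a linear reward.

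## 1 Introduction

A workshop that hires a crane or a specialist wants to keep the rental short. It may also have promised its customers a certain level of service. A slightly longer rental only costs slightly more money, whereas the promise may not be negotiable.

Briskorn et al. (2021) introduced a single-machine model of this situation. Certain jobs need an external resource, which is rented from the start of the first of them until the last of them is completed. In their problem $1|\gamma|er$, the renting period is minimized subject to a budget on the scheduling cost $\gamma$. For total completion time, total weighted completion time, maximum lateness and the weighted number of tardy jobs, they reach the same conclusion: the problem is NP-hard and has a pseudo-polynomial algorithm. We study the following question.

> How close to the shortest renting period can one get in polynomial time, if the scheduling budget may not be exceeded at all?

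We are not aware of earlier approximation results for this model. The answer separates the four cost functions. The first three admit approximation schemes. The fourth admits essentially no approximation unless P = NP, even with unit weights.

Keeping one criterion exact while approximating another goes back at least to the dual approximation method of Hochbaum and Shmoys (1987). General frameworks are due to Diakonikolas and Yannakakis (2009) and Herzel et al. (2021). They require a problem-specific subroutine that optimizes one criterion exactly while slightly violating a bound on the other. Constructing this subroutine is the main task here.

For total weighted completion time, the usual rounding does not provide it. Approximation schemes for related quadratic knapsack problems (Kellerer and Strusevich, 2010) approximate the scheduling cost, which we must keep exact. Rounding the processing times also perturbs that cost. Even if we round them only in the bound on the renting period, we are left with a quadratic function that must be optimized exactly. Its quadratic part is

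$$\sum_{i<j}(w_ip_j-w_jp_i)\,x_ix_j .$$

This resembles a half-product, which has quadratic part $\sum_{i<j}a_ib_jx_ix_j$ and is NP-hard to minimize even without constraints (Badics and Boros, 1998). We show that the determinant form of our coefficients permits exact optimization in quasi-polynomial time.

The closest techniques come from parametric shortest paths. Gusfield (1980) proved that $n^{O(\log n)}$ paths suffice when arc costs depend linearly on one parameter. Nikolova et al. (2006) used this bound to optimize nonlinear functions of two additive costs. Gajjar and Radhakrishnan (2019) proved the bound $n^{O(\log^2 n)}$ for arc costs that are linear forms in three parameters. For more parameters, see the work of Chillara, Gajjar and Raja discussed in arXiv:2612.23316. All these bounds concern additive costs, for which the two halves of a solution can be optimized independently once the parameters are fixed. In our problem, each half shifts the parameters of the other. We use Gusfield's halving argument for a special family of solutions, and control the shifts by a new geometric argument.

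Section 2 defines the problem and summarizes the results. Section 3 solves the underlying quadratic problem. Section 4 treats the scheduling problems, and Section 5 concludes.

## 2 Problem definition

We are given jobs $J=\{1,\dots,n\}$ with integer processing times $p_j\ge1$, weights $w_j\ge0$ and due dates $d_j$. A nonempty set $J^r$ of *r-jobs* needs the resource. The other jobs form the set $J^o$ of *o-jobs*. For a set $S$ we write $p(S)=\sum_{j\in S}p_j$, and likewise for other job data. Let $S[a,b]=\{j\in S:a\le j\le b\}$, $P=p(J)$ and $W=w(J)$. The binary encoding length of the instance is $N$.

A sequence $\sigma$ is processed from time zero without idle time. Its renting period has length

$$er(\sigma)=\max_{j\in J^r}C_j-\min_{j\in J^r}(C_j-p_j),$$

where $C_j$ is the completion time of job $j$. As usual, $L_j=C_j-d_j$, and $U_j\in\{0,1\}$ indicates whether $L_j>0$. A sequence is *feasible* if its cost $\gamma(\sigma)$ is at most a given integer $K^\gamma$. Problem $1|\gamma|er$ asks for a feasible sequence with the minimum renting period $er^*$. An *$\alpha$-approximation* is a feasible sequence with $er(\sigma)\le\alpha\, er^*$.

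Throughout, $1/\varepsilon\ge2$ is an integer. A fully polynomial time approximation scheme (FPTAS) computes a $(1+\varepsilon)$-approximation in time polynomial in $N$ and $1/\varepsilon$. Table 1 lists the results.

| $\gamma$ | Exact algorithm (Briskorn et al., 2021) | Approximation (this paper) |
|---|---|---|
| $\sum C_j$ | $O(n^2P)$ | FPTAS |
| $\sum w_jC_j$ | $O(nP\min\{W,P\})$ | $1+\varepsilon$ in time $(N/\varepsilon)^{O(\log^2(1/\varepsilon))}$ |
| $\max L_j$ | $O(nP)$ | FPTAS |
| $\sum w_jU_j$ | $O(nP^4\log P)$ | ratio $2^{n^c}$ is NP-hard, even for unit weights |

*Table 1: Known and new results for $1|\gamma|er$.*

## 3 Complexity results for Area Knapsack

An instance of **Area Knapsack** consists of integers $k\ge2$ and $m\ge0$ and of items $1,\dots,n$. Item $j$ has a vector $u_j\in\mathbb Z^2$, a reward $c_j\in\mathbb Z$ and a size $s_j\in\mathbb Z_{\ge0}$. For every $k'\le k$ and $m'\le m$, we want a set $S$ of cardinality $k'$ and total size $m'$, if one exists, that maximizes

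$$\Phi(S)=\sum_{j\in S}c_j+\sum_{i,j\in S,\ i<j}\det(u_i,u_j).$$

The second sum is twice the signed area of the polygon whose vertices are the origin and the partial sums of the chosen vectors. Let $\ell\ge\max\{n,2\}$ bound the encoding length of the instance.

We will enumerate all sets that become optimal when a linear function of $u(S)$ is added to $\Phi$. The work lies in showing that there are few such sets.

### 3.1 Exposed sets

First add $2^{-j}$ to each $c_j$. Distinct sets then have distinct values. Since the original values are integers, every new maximizer is also an original maximizer.

A *class* is the family of all subsets of an interval of items that have a given positive cardinality at most $k$ and a given size at most $m$. Consider a class $\mathcal F$ of cardinality $k'\ge2$, and split each member after its first $\lceil k'/2\rceil$ items. Enumerating the position of the split and the size of the first part shows that $\mathcal F$ is a union of at most

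$$M=n(m+1)$$

*products* $\mathcal{AB}=\{A\cup B:A\in\mathcal A,\ B\in\mathcal B\}$. Here $\mathcal A$ and $\mathcal B$ are classes of cardinalities $\lceil k'/2\rceil$ and $\lfloor k'/2\rfloor$, and the interval of $\mathcal A$ precedes that of $\mathcal B$.

For $z\in\mathbb R^2$ let $\Phi_z(S)=\Phi(S)+\det(z,u(S))$. For $S\in\mathcal F$ define the open convex set

$$R(S)=\{z:\Phi_z(S)>\Phi_z(S')\text{ for all }S'\in\mathcal F\setminus\{S\}\}.$$

We call $S$ *exposed* if $R(S)\neq\emptyset$, and write $V(\mathcal F)$ for the number of exposed sets. The maximizer of $\Phi_z$ is unique for all $z$ outside finitely many lines. By continuity, some exposed set maximizes $\Phi_z$ for every $z$, including $z=0$.

The *entry region* and the *exit region* of $S$ are

$$R^-(S)=\tfrac12\bigl(R(S)-u(S)\bigr),\qquad R^+(S)=\tfrac12\bigl(R(S)+u(S)\bigr).$$

Thus $R^+(S)=R^-(S)+u(S)$. Regions of members of $\mathcal F$, $\mathcal A$ and $\mathcal B$ are always taken with respect to these classes.

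**Lemma 1.**

(a) *Let $S=A\cup B\in\mathcal{AB}\subseteq\mathcal F$ be exposed. Then $A$ and $B$ are exposed, $R^-(S)\subseteq R^-(A)$ and $R^+(S)\subseteq R^+(B)$. In particular,*

$$R^0(S):=R^-(S)+u(A)=R^+(S)-u(B)\ \subseteq\ R^+(A)\cap R^-(B).$$

(b) *Let $S\ne S'$ belong to the same class. If $y\in R^-(S)$ and $y'\in R^-(S')$, then*

$$\det\bigl(y'-y,\ u(S')-u(S)\bigr)>0.$$

*The same holds for exit regions. Hence the entry regions of a class are pairwise disjoint, and so are its exit regions.*

*Proof.* (a) Bilinearity and skew-symmetry of the determinant give

$$\Phi_z(A\cup B)=\Phi_{z-u(B)}(A)+\Phi_z(B)=\Phi_z(A)+\Phi_{z+u(A)}(B).$$

So $z\in R(S)$ implies $z-u(B)\in R(A)$ and $z+u(A)\in R(B)$. The inclusions follow from the definitions.

(b) Let $z\in R(S)$ and $z'\in R(S')$ correspond to $y$ and $y'$, and put $d=u(S')-u(S)$. Adding $\Phi_z(S)>\Phi_z(S')$ and $\Phi_{z'}(S')>\Phi_{z'}(S)$ gives $\det(z'-z,d)>0$. It remains to note that $y'-y=\frac12(z'-z\mp d)$ and $\det(d,d)=0$. ∎

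We first count exposed sets of a special kind. For a vector $h\neq0$ and reals $\lambda,\lambda'$, say that $S$ is *pinned by* $(h,\lambda,\lambda')$ if the function $\det(h,\cdot)$ takes the value $\lambda$ on $R^-(S)$ and the value $\lambda'$ on $R^+(S)$.

**Lemma 2.** *In a class of cardinality at most $2^r$, any triple pins at most $n(2M)^r$ sets.*

*Proof.* We use induction on $r$. A class of cardinality one has at most $n$ members. For any other class, fix one of its products $\mathcal{AB}$, and let $S_i=A_i\cup B_i$, $i=1,\dots,t$, be the pinned sets in this product.

Write $\varphi=\det(h,\cdot)$. Choose $y_i\in R^-(S_i)$ and $y_i'\in R^+(S_i)$ with $\varphi(y_i)=\lambda$ and $\varphi(y_i')=\lambda'$. The points $y_i$ are distinct and lie on a line with direction $h$. Number the sets so that $y_j-y_i$ is a positive multiple of $h$ whenever $i<j$. By Lemma 1(b) for entry regions, $\varphi(u(S_i))$ is strictly increasing in $i$. By Lemma 1(b) for exit regions, $y_j'-y_i'$ is then also a positive multiple of $h$.

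Put $a_i=\varphi(u(A_i))$ and $b_i=\varphi(u(B_i))$. We have $y_i\in R^-(A_i)$ and $y_i'\in R^+(B_i)$. For $i<j$, Lemma 1(b) therefore gives $a_i<a_j$ unless $A_i=A_j$, and $b_i<b_j$ unless $B_i=B_j$. Consequently, each first part and each second part occurs for consecutive indices only. Since at least one part changes from one index to the next, $t$ is at most the number of distinct $A_i$ plus the number of distinct $B_i$.

By convexity, $\varphi(R^0(S_i))$ contains the closed interval $I_i$ between $\lambda+a_i$ and $\lambda'-b_i$. For $i<j$,

$$\min I_i\le\lambda+a_i\le\lambda+a_j\le\max I_j,\qquad \min I_j\le\lambda'-b_j\le\lambda'-b_i\le\max I_i .$$

The intervals intersect pairwise, so they have a common point $\lambda''$. By Lemma 1(a), every $A_i$ is pinned by $(h,\lambda,\lambda'')$, and every $B_i$ is pinned by $(h,\lambda'',\lambda')$. Induction gives $t\le2n(2M)^{r-1}$. Summing over the products completes the proof. ∎

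### 3.2 The number of exposed sets

Let $G=n(2M)^{\lceil\log_2k\rceil}$, so that no triple pins more than $G$ sets in any class.

**Lemma 3.** *A product $\mathcal{AB}\subseteq\mathcal F$ contains $O\bigl(\ell^3G\,(V(\mathcal A)+V(\mathcal B))\bigr)$ exposed sets of $\mathcal F$.*

The idea is as follows. If there were more, the regions $R^+(A)$ and $R^-(B)$ would cross in a grid-like pattern. Lemma 2 would then force $u(A)$ and $u(B)$ to vary widely across this pattern, which turns out to contradict Lemma 1(b).

*Proof.* A *tile* is a parallelogram $T=o+[0,1]h+[0,1]h'$ with linearly independent *sides* $h,h'$. Its *enlargement* is $T+[-25,25]h+[-25,25]h'$.

**Claim 1.** *There are $O(\ell^2V(\mathcal A))$ tiles, called $\mathcal A$-tiles, and $O(\ell^2V(\mathcal B))$ tiles, called $\mathcal B$-tiles, with the following property. Every exposed $S=A\cup B\in\mathcal{AB}$ has a point $q_S\in R^0(S)$ that lies in an $\mathcal A$-tile whose enlargement is contained in $R^+(A)$, and in a $\mathcal B$-tile whose enlargement is contained in $R^-(B)$.*

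*Proof.* All regions are defined by linear inequalities with $O(\ell)$-bit coefficients. Hence there is a square with $O(\ell)$-bit corners whose interior meets every nonempty $R^0(S)$. Intersect the regions $R^+(A)$ and $R^-(B)$ with the interior of this square, and triangulate the closures of the resulting polygons without adding vertices.

The sets $R(A)$ are the cells of the upper envelope of $V(\mathcal A)$ affine functions on the plane. By Euler's formula they have $O(V(\mathcal A))$ edges in total. Each $R^+(A)$ is a scaled translate of $R(A)$, so we obtain $O(V(\mathcal A))$ triangles for $\mathcal A$. Likewise, we obtain $O(V(\mathcal B))$ triangles for $\mathcal B$.

Since $R^0(S)$ is open, it has a nonempty common intersection with the interiors of a triangle of $R^+(A)$ and a triangle of $R^-(B)$. This intersection is an open polygon with $O(\ell)$-bit vertices. Let $q_S$ be the centroid of three of its vertices.

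Consider either triangle. Let $\tau_0,\tau_1,\tau_2$ be the barycentric coordinates of $q_S$, with $\tau_0$ the largest. They are positive $O(\ell)$-bit rationals. For $i=1,2$ we thus have $2^{-\nu_i}\le\tau_i<2^{1-\nu_i}$ for a positive integer $\nu_i=O(\ell)$. In the coordinates $(\tau_1,\tau_2)$, take the grid with mesh widths $2^{-\nu_1}/64$ and $2^{-\nu_2}/64$. Choose as tile a grid cell containing $q_S$.

Moving from $q_S$ to any point of the enlargement changes $\tau_i$ by at most $\frac{26}{64}\tau_i$ for $i=1,2$. It therefore changes $\tau_0$ by at most $\frac{52}{64}\tau_0$. So the enlargement lies in the interior of the triangle. For a given triangle there are three choices of the largest coordinate, $O(\ell^2)$ choices of $(\nu_1,\nu_2)$, and then $O(1)$ possible cells. ∎

Form a bipartite graph on the $\mathcal A$-tiles and the $\mathcal B$-tiles, in which each exposed $S\in\mathcal{AB}$ is an edge joining its two tiles. By the disjointness in Lemma 1(b), the edges at an $\mathcal A$-tile share their first part and have distinct second parts. The symmetric statement holds at a $\mathcal B$-tile.

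Number the two sides of each tile. For an edge, consider the four absolute determinants formed by a side of its $\mathcal A$-tile and a side of its $\mathcal B$-tile, and let $\Delta>0$ be the largest. Color the edge by a pair of side numbers attaining $\Delta$, together with the power of two $\mu$ that satisfies $\mu\le\Delta<2\mu$. As $\Delta$ is an $O(\ell)$-bit rational, there are $O(\ell)$ colors.

It suffices to show that every nonempty monochromatic subgraph has a vertex of degree at most $2G$. Repeatedly deleting such vertices then bounds the number of edges of each color by $2G$ times the number of tiles, which proves the lemma.

Suppose that some monochromatic subgraph has minimum degree at least $2G+1$. From now on we consider only this subgraph. Its color fixes $\mu$ and selects a *main side* of every tile. For an edge, denote the sides of its $\mathcal A$-tile by $h,h'$ and those of its $\mathcal B$-tile by $v,v'$, where $h$ and $v$ are the main sides.

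**Claim 2.** *For every edge, $|\det(h,h')|$ and $|\det(v,v')|$ are at most $\frac12|\det(h,v)|$, and hence less than $\mu$.*

*Proof.* Let $S=A\cup B$ be the edge, and suppose $|\det(h,h')|>\frac12|\det(h,v)|$. By Cramer's rule, the coordinates of $v$ and $v'$ in the basis $(h,h')$ have absolute value less than 2. The $\mathcal B$-tile is then contained in $q_S+[-4,4]h+[-4,4]h'\subseteq R^+(A)$. But a second edge at this tile gives a point of the tile in $R^+(A')$ for some $A'\ne A$. This contradicts disjointness. The other inequality is symmetric. ∎

**Claim 3.** *Let $t\in\mathbb R$. At an $\mathcal A$-tile with main side $h$, at most $G$ edges $A\cup B$ satisfy $|\det(h,u(B))-t|\le24\mu$. At a $\mathcal B$-tile with main side $v$, at most $G$ edges satisfy $|\det(v,u(A))-t|\le24\mu$.*

*Proof.* Let $\varphi=\det(h,\cdot)$, and let $\lambda$ be its value at a fixed point of the $\mathcal A$-tile. For each edge $S=A\cup B$ at this tile, Claim 2 gives $|\varphi(q_S)-\lambda|<\mu$. The main side $v$ of its other tile satisfies $|\varphi(v)|\ge\mu$ and $q_S\pm25v\in R^-(B)$. Hence

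$$\varphi(R^-(B))\supseteq[\lambda-24\mu,\ \lambda+24\mu].$$

If $|\varphi(u(B))-t|\le24\mu$, it follows that $B$ is pinned by $(h,\lambda,\lambda+t)$. At most $G$ sets are pinned by this triple. At a $\mathcal B$-tile, the same argument applied to $R^+(A)$ shows that the sets in question are pinned by one triple $(v,\lambda-t,\lambda)$. ∎

Now fix an $\mathcal A$-tile with main side $h$, and sort its edges by $\det(h,u(B))$. Let $S=A\cup B$ be the edge in position $G+1$, and let $v$ be the main side of its $\mathcal B$-tile. Reversing $v$ if necessary, we have $0<\det(h,v)<2\mu$. Below, subscripts denote coordinates in the basis $(h,v)$. This change of basis preserves the signs of determinants.

By Claim 3, the $\mathcal B$-tile of $S$ has an edge $A'\cup B$ such that $a=u(A')-u(A)$ satisfies $|\det(v,a)|>24\mu$. Claim 3 also shows that the first value in our sorted list lies more than $24\mu$ below the value of $S$, and the last lies more than $24\mu$ above it. We can therefore choose one of these two edges, say $A\cup B'$, so that $b=u(B')-u(B)$ satisfies

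$$|a_1|>12,\qquad |b_2|>12,\qquad a_1b_2<0. \tag{1}$$

Let $x=q_{A\cup B'}-q_S$ and $y=q_{A'\cup B}-q_S$. The choice of the main sides gives $|h'_1|\le1$, and Claim 2 gives $|h'_2|\le1$. We have $x\in[-1,1]h+[-1,1]h'$, and the symmetric statements hold for $v'$ and $y$. Thus

$$|x_1|,|y_2|\le2,\qquad |x_2|,|y_1|\le1 .$$

Apply Lemma 1(b) to the points $q_S\pm25v\in R^-(B)$ and $q_S+x\in R^-(B')$. It gives $x_1b_2-(x_2\mp25)b_1>0$ for both signs, so $25|b_1|<2|b_2|+|b_1|$. Applied to $q_S\pm25h\in R^+(A)$ and $q_S+y\in R^+(A')$, it gives $25|a_2|<2|a_1|+|a_2|$. Therefore

$$|b_1|<|b_2|/12,\qquad |a_2|<|a_1|/12. \tag{2}$$

Finally, apply Lemma 1(b) in the class $\mathcal F$ to

$$q_S+y-u(A')\in R^-(A'\cup B)\qquad\text{and}\qquad q_S+x-u(A)\in R^-(A\cup B').$$

With $g=x-y$, we obtain $0<\det(g+a,\,b-a)=\det(g+a,\,g+b)$, that is,

$$(g_1+a_1)(g_2+b_2)>(g_2+a_2)(g_1+b_1).$$

Here $|g_1|,|g_2|\le3$. By (1), the left side is less than $-\frac9{16}|a_1b_2|$. By (1) and (2), the right side has absolute value less than $(\frac14+\frac1{12})^2|a_1b_2|=\frac19|a_1b_2|$. This contradiction proves the lemma. ∎

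**Theorem 1.** *Area Knapsack can be solved exactly in time $(\ell(m+1))^{O(\log^2k)}$.*

*Proof.* Let $V_r$ be the maximum of $V(\mathcal F)$ over classes of cardinality at most $2^r$. Then $V_0\le n$, and Lemma 3 gives $V_r=O(\ell^3MG)\,V_{r-1}$. After $\lceil\log_2k\rceil$ steps, we see that every class has at most $(\ell(m+1))^{O(\log^2k)}$ exposed sets.

We compute the exposed sets of all classes in order of increasing cardinality. For cardinality one, every member is a candidate. Otherwise, the candidates are the unions $A\cup B$ of exposed sets, taken over the products of the class. By Lemma 1(a), they include all exposed sets of the class.

We retain a candidate if, for some $z$, it is the unique maximizer of $\Phi_z$ among the candidates. This is a system of strict linear inequalities in two variables. Since an exposed set attains the maximum for every $z$, exactly the exposed sets are retained. One of them maximizes $\Phi=\Phi_0$. The total work is polynomial in $\ell$, $m$ and the bound above. ∎

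## 4 Approximability results for $1|\gamma|er$

For total weighted completion time, number the jobs by nonincreasing $w_j/p_j$ (WSPT order). For maximum lateness, number them by nondecreasing $d_j$ (EDD order). For $J^r\subseteq S\subseteq J$ and $0\le\kappa\le n$, let $\sigma_{S,\kappa}$ consist of the three blocks

$$J[1,\kappa]\setminus S,\qquad S,\qquad J[\kappa+1,n]\setminus S,$$

each sorted by index. Clearly $er(\sigma_{S,\kappa})\le p(S)$. The following fact underlies the structural lemmas of Briskorn et al. (2021). We recall their argument.

**Lemma 4.** *Let $\gamma$ be $\sum w_jC_j$ or $\max L_j$, and let $S\supseteq J^r$. Among the sequences that process $S$ consecutively, some $\sigma_{S,\kappa}$ has minimum cost.*

*Proof.* Sorting $S$ does not increase the cost. Now treat $S$ as one job of length $p(S)$. In the first case give it weight $w(S)$, which changes the cost by a constant. In the second case give it due date $\min_{j\in S}\{d_j+p(S[j+1,n])\}$, which preserves the cost. The WSPT rule (Smith, 1956) or the EDD rule (Jackson, 1955) inserts this job somewhere into the sorted list of the others. ∎

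For an integer $K\ge p(J^r)$, a *test for $K$* either fails or returns a feasible sequence with $er\le(1+\varepsilon)K$. It must not fail if $K\ge er^*$. For a feasible instance, $O(\log P)$ tests yield a $(1+\varepsilon)$-approximation. Indeed, regard $p(J^r)-1$ as a failed value and bisect between it and $P$. This finds a successful $K$ for which $K-1$ failed, so $K\le er^*$.

### 4.1 Total weighted completion time

For $i<j$ put $\delta_{ij}=w_ip_j-w_jp_i\ge0$. The cost of any sequence equals the cost of the WSPT sequence plus the sum of $\delta_{ij}$ over the *inverted* pairs, that is, the pairs $i<j$ in which $j$ precedes $i$. We call this sum the *excess*.

Given $\eta>0$, let $J^s$ be the set of o-jobs with $p_j\le\eta$. We call these jobs *small* and the other o-jobs *large*. We first show that few choices need to be considered for the small jobs.

**Lemma 5.** *For every sequence $\sigma$ there is a sequence $\sigma_{S,\kappa}$ of no greater cost such that $p(S)\le er(\sigma)+2\eta$ and $S\cap J^s=J^s[a,b]$ for some, possibly empty, interval $[a,b]$.*

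*Proof.* Split every small job $j$ into $p_j$ pieces of length 1 and weight $w_j/p_j$. These pieces take the place of $j$ both in $\sigma$ and in the WSPT order. The excess is unchanged, because $\delta$ is bilinear and vanishes between pieces of the same job.

Divide the sequence into the blocks before, during and after the renting period. Permute the pieces among the time slots that they occupy so that they appear in WSPT order. Then sort each block. Neither step increases the cost or changes the length of a block. Each of the two block boundaries cuts the ordered list of pieces in one place. Hence at most two jobs have pieces in more than one block.

Let $j$ be such a job, with $x_1,x_2,x_3$ pieces in the three blocks. Keep everything else in its block, and keep the blocks sorted. Whether a piece of $j$ is inverted with a given other job, or with a piece of another job, depends only on the block of that piece of $j$. So the excess is an affine function of $(x_1,x_2,x_3)$. We can therefore gather all pieces of $j$ in one of the blocks that they currently meet, without increasing the excess. This lengthens the middle block by at most $\eta$. Do the same for the second such job, if there is one.

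The block number is still nondecreasing along the small jobs. Hence those in the middle block form an interval of $J^s$. Rejoin the pieces, let $S$ be the middle block, and apply Lemma 4. ∎

**Lemma 6.** *Let $K\ge p(J^r)$ be an integer. By solving $O(n^3)$ instances of Area Knapsack with $k=O(1/\varepsilon)$, $m=O(1/\varepsilon^2)$ and vectors $u_j=(w_j,p_j)$, one can find a sequence with $er\le(1+\varepsilon)K$ that costs no more than any sequence with $er\le K$. The remaining work is polynomial in $N$, $\log K$ and $1/\varepsilon$.*

*Proof.* Set $\eta=\varepsilon K/4$, $k=4/\varepsilon+2$ and $\rho=\varepsilon K/(2k)$. Enumerate $a$, $b$ and $\kappa$, and let $F=J^r\cup J^s[a,b]$. We consider sets $S=F\cup S_1\cup S_2$, where $S_1\subseteq J[1,\kappa]$ and $S_2\subseteq J[\kappa+1,n]$ consist of large jobs.

If $x$ is the incidence vector of $S$, the excess of $\sigma_{S,\kappa}$ is

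$$\sum_{i<j\le\kappa}\delta_{ij}\,x_i(1-x_j)+\sum_{\kappa<i<j}\delta_{ij}\,(1-x_i)x_j .$$

Only the variables of large jobs are free, and $\delta_{ij}=\det(u_i,u_j)$. After collecting the linear terms into integer rewards $c_j$, the excess takes the form

$$\text{constant}-\Phi(S_1)-\Phi(S_2).$$

Give each large job the size $s_j=\lfloor p_j/\rho\rfloor$, and let

$$m=\left\lfloor\frac{(1+\varepsilon/2)K-p(F)}{\rho}\right\rfloor .$$

Discard the current choice of $a,b,\kappa$ if $m<0$. Otherwise, solve Area Knapsack for the large jobs on each side of $\kappa$. From the results, select the best pair with $|S_1|+|S_2|\le k$ and $s(S_1)+s(S_2)\le m$. We return the cheapest sequence found over all $a,b,\kappa$.

Every admitted pair satisfies $p(S)\le p(F)+\rho(m+k)\le(1+\varepsilon)K$. To bound the cost, apply Lemma 5 to a cheapest sequence with $er\le K$. The resulting set has $p(S)\le K+2\eta=(1+\varepsilon/2)K$. It therefore contains at most $k$ large jobs, and their total size is at most $m$. So it is among the sets over which we optimize. ∎

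Comparing the cost of the returned sequence with $K^\gamma$ gives a test for $K$. Theorem 1 and Lemma 6 now yield our main result.

**Theorem 2.** *For feasible instances of $1|\sum w_jC_j|er$, a $(1+\varepsilon)$-approximation can be computed in time $(N/\varepsilon)^{O(\log^2(1/\varepsilon))}$.*

This time is polynomial for each fixed $\varepsilon$. It remains quasi-polynomial when $1/\varepsilon$ is polynomial in $N$, which has the following consequence.

**Corollary 1.** *For any constant $c>0$, approximating $1|\sum w_jC_j|er$ within $1+N^{-c}$ is not NP-hard, unless every problem in NP can be solved in time $N^{O(\log^2N)}$.*

Following Herzel et al. (2021), we also obtain an approximation of the whole Pareto front that is exact in the scheduling cost.

**Corollary 2.** *In the time bound of Theorem 2 one can compute a list of sequences with the following property. For every sequence $\sigma$, the list contains a sequence with no greater total weighted completion time and with renting period at most $(1+\varepsilon)\,er(\sigma)$.*

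*Proof.* Apply Lemma 6 with accuracy $\varepsilon/3$ to $K=\lfloor(1+\varepsilon/3)^ip(J^r)\rfloor$ for $i=0,1,\dots$, until $K\ge P$. One of these values lies between $er(\sigma)$ and $(1+\varepsilon/3)\,er(\sigma)$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

For small weights, a dynamic program can replace Theorem 1.

**Theorem 3.** *For feasible instances of $1|\sum w_jC_j|er$, a $(1+\varepsilon)$-approximation can be computed in time polynomial in $N$, $W$ and $1/\varepsilon$. In particular, $1|\sum C_j|er$ has an FPTAS.*

*Proof.* For $u_j=(w_j,p_j)$ and a set $S$ of total weight $\omega$,

$$\Phi(S)=\sum_{j\in S}\Bigl(c_j+p_j\bigl(2w(S[1,j-1])+w_j-\omega\bigr)\Bigr).$$

Enumerate $\omega\in\{0,\dots,W\}$. Scan the items in order, recording the cardinality, size and weight chosen so far. These data determine the contribution of the next item. Accept only final states of weight $\omega$. This solves the instances in Lemma 6 within the stated time. ∎

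### 4.2 Maximum lateness

**Theorem 4.** *$1|\max L_j|er$ has an FPTAS.*

*Proof.* Let $e_j=d_j+K^\gamma-p(J[1,j])$. The instance is feasible exactly when all $e_j$ are nonnegative, which we now assume. In $\sigma_{S,\kappa}$, only two kinds of jobs can finish later than in the EDD sequence. The sequence is feasible if and only if

$$\begin{aligned}p(J[j+1,\kappa]\setminus S)&\le e_j&&\text{for all }j\le\kappa\text{ with }j\in S,\\ p(S[j+1,n])&\le e_j&&\text{for all }j>\kappa\text{ with }j\notin S.\end{aligned}\tag{3}$$

To construct a test for $K$, give each job the size $s_j=\lfloor np_j/(\varepsilon K)\rfloor$. Then $p(S)\le K$ implies $s(S)\le n/\varepsilon$, which in turn implies $p(S)\le(1+\varepsilon)K$. By Lemma 4, it suffices to search for $\kappa$ and $S\supseteq J^r$ satisfying (3) and $s(S)\le n/\varepsilon$.

Fix $\kappa$. For $j\le\kappa$, let $\theta_1(j,t)$ be the minimum of $p(J[j,\kappa]\setminus S)$ over sets $S\subseteq J[j,\kappa]$ of size $t$. For $j>\kappa$, let $\theta_2(j,t)$ be the minimum of $p(S)$ over sets $S\subseteq J[j,n]$ of size $t$. In both cases, $S$ must contain the r-jobs of the interval and satisfy (3) for the jobs of the interval. A smaller value can only help the constraints of jobs with lower index. Hence

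$$\theta_1(j,t)=\min\begin{cases}\theta_1(j+1,t)+p_j&\text{if }j\in J^o,\\ \theta_1(j+1,t-s_j)&\text{if this value is at most }e_j,\end{cases}$$

$$\theta_2(j,t)=\min\begin{cases}\theta_2(j+1,t-s_j)+p_j,\\ \theta_2(j+1,t)&\text{if }j\in J^o\text{ and this value is at most }e_j.\end{cases}$$

The boundary values are $\theta_1(\kappa+1,0)=\theta_2(n+1,0)=0$. All other boundary values, all values with $t<0$ and all empty minima are $\infty$.

A suitable set exists exactly when $\theta_1(1,t_1)$ and $\theta_2(\kappa+1,t_2)$ are finite for some $t_1+t_2\le n/\varepsilon$. Over all $\kappa$, the test takes $O(n^3/\varepsilon)$ arithmetic operations. ∎

### 4.3 Number of tardy jobs

Whether $1|\sum U_j|er$ has a feasible sequence can be decided in polynomial time (Moore, 1968). The renting period is nevertheless hard to approximate. The reason is that tardy r-jobs cannot be postponed to the end without prolonging the rental.

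**Theorem 5.** *Let $c$ be any fixed positive integer. Unless P = NP, no polynomial algorithm computes a $2^{n^c}$-approximation for all feasible instances of $1|\sum U_j|er$.*

*Proof.* We reduce from the following problem.

**Subset Sum:** Given positive integers $a_1<\dots<a_m$ with sum $Z$, and an integer $B$ with $0<B<Z$, is there an index set $I$ with $a(I)=B$?

This problem is NP-hard, as the reduction from Exact Cover produces distinct numbers (Karp, 1972). Put

$$n=2m+2,\qquad Q=B+2,\qquad T=1+(Q+1)Z+Q(Z-B),\qquad H=2^{n^c}T+1.$$

We set $K^\gamma=m$ and create the following jobs:

- an *initial* r-job with processing time 1 and due date 1;
- for each $i=1,\dots,m$, a *pair* consisting of an o-job of length $Qa_i$ and an r-job of length $(Q+1)a_i$, both due at $D_i=1+B+Q(a_1+\dots+a_i)$;
- a *long* o-job with processing time $H$ and due date $T+H$.

**Claim 4.** *In any sequence, at most $m$ pair jobs are on time. If $m$ of them are on time, there is one from each pair.*

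*Proof.* Let $i_1\le i_2\le\cdots$ be the pair indices of the on-time pair jobs. The first $t$ jobs in this list are completed by $D_{i_t}$. Since $1+B<Q$, this implies

$$a_{i_1}+\dots+a_{i_t}\le a_1+a_2+\dots+a_{i_t}. \tag{4}$$

If $i_s\ge s$ for all $s<t$, the left side exceeds $a_1+\dots+a_{t-1}$, and so $i_t\ge t$. By induction this holds for all $t$, and the list has at most $m$ entries. If it has $m$ entries, then (4) for $t=m$ and the strict monotonicity of the $a_i$ force $i_t=t$ for all $t$. ∎

The instance is always feasible: the initial job, the $m$ o-jobs of the pairs and the long job are all on time when processed first in this order.

Suppose $a(I)=B$. Process the initial job first. Then, for $i=1,\dots,m$, process the r-job of pair $i$ if $i\in I$, and its o-job otherwise. All these jobs are on time. Continue with the remaining r-jobs, which end at time $T$, then the long job, and then the remaining o-jobs. This sequence is feasible and has $er=T$.

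Conversely, consider a feasible sequence with $er<H$. By Claim 4, the initial job, the long job and one job of each pair are on time. Let $I$ be the set of pairs whose r-job is on time. The due date $D_m$ gives $1+QZ+a(I)\le D_m$, so $a(I)\le B$.

The rental starts at time zero and cannot contain the long job. Hence all r-jobs precede the long job. So do all on-time pair jobs, because $H>D_m$. The long job starts by time $T$, which gives

$$1+(Q+1)Z+Q(Z-a(I))\le T,$$

and thus $a(I)\ge B$.

Therefore $er^*\le T$ for yes-instances, and $er^*\ge H>2^{n^c}T$ for no-instances. The construction takes polynomial time. ∎

## 5 Summary and conclusion

We have determined, for each of the four cost functions of Briskorn et al. (2021), whether the shortest renting period can be approximated under an exact scheduling budget. Total completion time and maximum lateness admit an FPTAS. Total weighted completion time admits an approximation scheme whose exponent is $O(\log^2(1/\varepsilon))$. For the number of tardy jobs, even exponential ratios are NP-hard to achieve.

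We have not settled whether $1|\sum w_jC_j|er$ has an FPTAS, or a scheme with running time $f(\varepsilon)N^{O(1)}$. By Corollary 1, an NP-hardness reduction with an inverse polynomial gap cannot exclude an FPTAS unless NP has quasi-polynomial algorithms. It would also be interesting to know whether the factor $\ell^3$ in Lemma 3 can be removed, so that the bound on the number of exposed sets no longer depends on the size of the numbers.
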